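# How far the predictive power of principal components extends to nonlinear regression in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artemiou and Li (2013) showed that, in a randomly oriented single-index model, the $i$th principal component is more correlated with the response than the $j$th with probability $(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}]$. We ask whether it is also the better predictor under nonparametric regression. We work at the population level, with elliptical predictors, a fixed bounded link of the standardized index, and a smooth Bregman loss. For $i<j$, the probability that the $i$th component predicts at least as well as the $j$th is at least $(2/\pi)\arctan[(\lambda_j/\lambda_i)^{1/2}]$. This bound is below one half, and it is best possible in every dimension and for every simple spectrum: a mixture of two normal distributions can reverse the entire ranking with probability arbitrarily close to one. We then consider a fixed normal scale mixture, with the share of variance of the first component tending to zero. The original formula holds in the limit, for all nonconstant links and all such losses, if and only if the mixing precision is constant or has a positive smooth density $q$ for which $-(s^2q'/q)''$ is completely monotone.

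*Key words and phrases.* Complete monotonicity; Elliptical distribution; Normal scale mixture; Principal component regression; Single-index model.

## 1 Introduction

Principal components are computed without reference to the response, so their usefulness in regression calls for an explanation. Li (2007) proposed a probabilistic one, which Artemiou and Li (2009) and Ni (2011) established for linear regression. Artemiou and Li (2013) carried it over to models in which $Y$ depends on $\boldsymbol X\in\mathbb R^p$ through an index $\boldsymbol\beta^\top\boldsymbol X$. Let $(\lambda_i,\boldsymbol v_i)$ be the ordered eigenpairs of $\boldsymbol\Sigma=\mathrm{var}(\boldsymbol X)$. If $\boldsymbol\beta$ is spherically distributed, $E(\boldsymbol X|\boldsymbol\beta^\top\boldsymbol X,\boldsymbol\beta)$ is linear in the index, and $Y$ is correlated with the index, then

$$P\{\mathrm{corr}^2(Y,\boldsymbol v_i^\top\boldsymbol X|\boldsymbol\beta)>\mathrm{corr}^2(Y,\boldsymbol v_j^\top\boldsymbol X|\boldsymbol\beta)\}=(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}].\tag{1}$$

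One stated purpose of (1) was to justify *nonlinear* regression on principal components. Correlation, however, measures the quality of a linear fit. Theorem 2 of Artemiou and Li (2013) allows the response to be transformed, but the component still enters linearly. The natural improvement would be to replace correlation in (1) by the predictive power of the best function of the component, such as $\mathrm{var}\{E(Y|\boldsymbol v_i^\top\boldsymbol X)\}$.

In this paper we determine how much of (1) survives that replacement. Throughout, the predictor is elliptical, the link is a fixed bounded function of the standardized index, and the loss is a smooth Bregman divergence, such as squared error.

Our first result is a sharp lower bound. For $i<j$, the $i$th component predicts at least as well as the $j$th with probability at least *one minus* the right side of (1). No better bound holds for any simple spectrum. In our example all the hypotheses for (1) are satisfied, yet with high probability the predictive power of each component is nearly *inversely* proportional to its absolute correlation with the response. If $\lambda_1=10^4\lambda_2$, then with probability above $0.99$ the first component is more correlated with $Y$ than the second and is also the worse predictor. The bound and the example extend to comparisons of the first $k$ components with any other $k$.

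Our second result identifies the normal scale mixtures for which (1) does extend when $\lambda_1/\mathrm{tr}\,\boldsymbol\Sigma\to0$. The necessary and sufficient condition is an explicit one on the mixing distribution. It holds for normal, Student $t$, Laplace and all symmetric generalized hyperbolic predictors with finite variance. Whenever it fails, some link and loss reverse the ranking of all $p$ components with probability tending to one.

Section 2 gives the setting and reviews related work. The lower bound and the example are in Section 3, and the characterization is in Section 4. Section 5 describes what remains open.

## 2 Setting and overview of previous results

The linearity condition behind (1) holds in every direction exactly when $\boldsymbol X$ is elliptical (Eaton, 1986). We therefore use the following setting.

**Assumption 1** *The matrix $\boldsymbol\Sigma=\boldsymbol V\boldsymbol\Lambda\boldsymbol V^\top$ is nonrandom, with eigenvalues $\lambda_1>\cdots>\lambda_p>0$. The predictor is $\boldsymbol X=\boldsymbol V\boldsymbol\Lambda^{1/2}\boldsymbol Z$, where $\boldsymbol Z$ is spherically distributed with identity covariance. The vector $\boldsymbol\beta$ is spherically distributed, almost surely nonzero, and independent of $\boldsymbol Z$.*

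The $i$th principal component is $\lambda_i^{1/2}Z_i$, and the standardized index is

$$T=\frac{\boldsymbol\beta^\top\boldsymbol X}{(\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta)^{1/2}}=\boldsymbol\theta^\top\boldsymbol Z,\qquad \boldsymbol\theta\overset{\mathcal D}{=}\frac{\boldsymbol\Lambda^{1/2}\boldsymbol G}{\|\boldsymbol\Lambda^{1/2}\boldsymbol G\|},\quad \boldsymbol G\sim N(\boldsymbol 0,\boldsymbol I_p).$$

Only the distribution of $\boldsymbol\theta$ will matter. Thus nothing changes if $\boldsymbol\beta$ is fixed and $\boldsymbol V$ is instead Haar distributed and independent of $\boldsymbol Z$.

**Assumption 2** *The function $\Psi$ is infinitely differentiable on an open interval $I$, with $\Psi''>0$. Moreover, $E(Y|\boldsymbol X,\boldsymbol\beta)=f(T)$, where $f$ is a nonrandom Borel function with values in a compact subset of $I$.*

Under the Bregman loss $\Psi(y)-\Psi(a)-\Psi'(a)(y-a)$, the best predictor is the conditional mean (Banerjee, Guo and Wang, 2005). For $A\subset\{1,\dots,p\}$, the reduction in risk obtained from the components in $A$ is

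$$\Delta_A=E[\Psi\{E(Y|\boldsymbol Z_A,\boldsymbol\beta)\}\,|\,\boldsymbol\beta]-\Psi(EY).$$

We write $\Delta_i$ for $\Delta_{\{i\}}$. For $\Psi(y)=y^2$ this is the explained variance. For binary $Y$ and $\Psi$ the negative entropy, it is the mutual information.

Let $r_A=\|\boldsymbol\theta_A\|$. The squared multiple correlation of $Y$ with $\boldsymbol Z_A$ is $r_A^2\,\mathrm{corr}^2(Y,T|\boldsymbol\beta)$. So linear regression ranks sets of components by $r_A$, and (1) is the value of $P(r_i>r_j)$.

Results of the type (1) have since been obtained for Hilbertian predictors (Jones and Artemiou, 2020) and for kernel principal components (Jones, Artemiou and Li, 2020; Jones and Artemiou, 2021). These also compare correlations between a component and the response, or a function of the response.

Whether stronger correlation implies better nonlinear prediction has been studied in the literature on dependence orders; see Ansari and Rockel (2024). The closest work is that of Ansari and Fuchs (2026, Theorems 1.8 and 4.1), who characterize their conditional convex order for normal and Student $t$ vectors. In our terms, that order concerns the threshold links $f(t)=1(t\ge c)$. Fuchs (2026) shows that Chatterjee's coefficient for the $t$ copula increases with the absolute correlation. Those results cover the whole range of correlations for particular families. Section 4 concerns small correlations, but it treats all bounded links and all mixing distributions, and it gives a necessary and sufficient condition.

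## 3 A sharp lower bound in every dimension

Let $N$ be a standard normal variable with density $\phi$, and define

$$U_rg(y)=Eg\{ry+(1-r^2)^{1/2}N\}.$$

This operator multiplies the $n$th Hermite coefficient of $g$ by $r^n$. For $1\le k<p$ and $|r|\le1$, put

$$D_k(r)=E\Psi\big(E[f\{rZ_1+(1-r^2)^{1/2}Z_{k+1}\}\,|\,Z_1,\dots,Z_k]\big)-\Psi\{Ef(Z_1)\}.$$

The first lemma collects two standard facts.

**Lemma 1** *Under Assumptions 1 and 2, $\Delta_A=D_k(r_A)$ whenever $|A|=k$. If $\boldsymbol Z$ is normal and $f$ is not almost everywhere constant, then $D_k$ is strictly increasing on $[0,1]$.*

PROOF. For the first assertion, rotate the coordinates in $A$ and those outside $A$ separately. In the normal case, $D_k(r)=E\Psi\{U_rf(N)\}-\Psi\{Ef(N)\}$. For $0\le r<r'$ we have $U_rf=U_{r/r'}U_{r'}f$, and $U_{r'}f$ is not constant. The strict form of Jensen's inequality completes the proof. □

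For distinct sets $A$ and $B$ of equal size, say that $A$ *precedes* $B$ if every element of $A\setminus B$ is smaller than every element of $B\setminus A$. For example, $\{1,\dots,k\}$ precedes every other set of size $k$. Let

$$\pi_{AB}=P(r_A>r_B)=P\Big(\sum_{l\in A\setminus B}\lambda_lG_l^2>\sum_{l\in B\setminus A}\lambda_lG_l^2\Big).$$

For $A=\{i\}$ and $B=\{j\}$, this is the right side of (1).

**Theorem 1** *Under Assumptions 1 and 2, if $A$ precedes $B$, then*

$$P(\Delta_A\ge\Delta_B)\ge1-\pi_{AB},\qquad P(\Delta_A>\Delta_B)\le\pi_{AB}.$$

*In particular, $P(\Delta_i\ge\Delta_j)\ge(2/\pi)\arctan[(\lambda_j/\lambda_i)^{1/2}]$ for $i<j$.*

PROOF. Let $d$ be the density of $\boldsymbol\Lambda^{1/2}\boldsymbol G$. Split $\boldsymbol x\in\mathbb R^p$ into blocks $\boldsymbol x_1,\boldsymbol x_2,\boldsymbol x_3$, indexed by $A\setminus B$, by $B\setminus A$, and by the remaining coordinates. Outside a null set, define

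$$\sigma(\boldsymbol x)=\Big(\frac{\|\boldsymbol x_2\|}{\|\boldsymbol x_1\|}\boldsymbol x_1,\ \frac{\|\boldsymbol x_1\|}{\|\boldsymbol x_2\|}\boldsymbol x_2,\ \boldsymbol x_3\Big).$$

This involution interchanges $r_A$ and $r_B$. The first two blocks have the same dimension, so polar coordinates show that it preserves Lebesgue measure.

Those two blocks contribute $a\|\boldsymbol x_1\|^2+b\|\boldsymbol x_2\|^2$ to $-2\log d(\boldsymbol x)$. Here $a$ and $b$ are weighted averages of the $1/\lambda_l$ over the respective blocks, with weights that depend only on the directions of the blocks. Since $a<b$, we have $d(\sigma\boldsymbol x)\le d(\boldsymbol x)$ on $H=\{\|\boldsymbol x_1\|>\|\boldsymbol x_2\|\}$.

Let $F$ be either $\{\Delta_A>\Delta_B\}$ or $\{\Delta_A<\Delta_B\}$. By Lemma 1, at most one of $\boldsymbol x$ and $\sigma\boldsymbol x$ lies in $F$. Hence

$$P(F)=\int_H\{1_F(\boldsymbol x)d(\boldsymbol x)+1_F(\sigma\boldsymbol x)d(\sigma\boldsymbol x)\}\,d\boldsymbol x\le\int_Hd(\boldsymbol x)\,d\boldsymbol x=\pi_{AB}.\qquad\square$$

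Normal predictors attain the upper bound. To approach the lower bound we need $D_k$ to decrease over nearly all of $(0,1)$. The construction rests on the following observation. The norm of $U_rg$ in $L^2(\phi)$ increases with $r$, but the norm of $\phi\,U_rg$ in $L^2(\mathbb R)$ need not. We denote the latter norm by $\|\cdot\|_2$.

**Lemma 2** *For any $\delta,\eta\in(0,1)$, there is a finite linear combination $g$ of functions $\cos\omega y$ and $\sin\omega y$, with all $\omega\ge1$, such that*

$$\big|\,r\|\phi\,U_rg\|_2^2-1\big|<\eta\quad\text{for all }r\in[\delta,1].$$

PROOF. Let $P_r\mu$ be the convolution of $r^{-1}\mu(\cdot/r)$ with the $N(0,1-r^2)$ distribution. Then $\|P_r\mu\|_2\le r^{-1/2}\|\mu\|_2$. By the symmetry of the bivariate normal density, $\phi\,U_rg=P_r(\phi g)$.

Let $\mu_L$ be $(4\pi L)^{1/4}$ times the $N(0,L)$ density. Then

$$r\|P_r\mu_L\|_2^2=\frac{rL^{1/2}}{\{1+(L-1)r^2\}^{1/2}},$$

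which tends to 1 uniformly on $[\delta,1]$ as $L\to\infty$. It is therefore enough to show that the functions $\phi g$ are dense in $L^2(\mathbb R)$. If $\psi$ is orthogonal to all of them, the Fourier transform of $\phi\psi$ is entire and vanishes on $[1,\infty)$. Hence $\psi=0$. □

**Theorem 2** *Fix $p\ge2$, $\Psi$ as in Assumption 2, and $\delta\in(0,1/2)$. There exist a mixture $\boldsymbol Z$ of two centered spherical normal distributions with $\mathrm{var}(\boldsymbol Z)=\boldsymbol I_p$, a smooth link $f$ as in Assumption 2 with $\mathrm{cov}\{f(Z_1),Z_1\}\neq0$, and constants $C_k>0$, such that*

$$(1-\delta)\frac{C_k}{r}\le D_k(r)\le(1+\delta)\frac{C_k}{r}\quad\text{for all }1\le k<p\text{ and }r\in[\delta,1-\delta].\tag{2}$$

PROOF. First let $\Psi(y)=y^2$. We may ignore the normalization of $\boldsymbol Z$, because a constant factor can be absorbed in $f$. Take $g$ from Lemma 2 with $\eta=\delta/4$. For $\varepsilon\le1/2$ and $\alpha=\varepsilon^p$, let

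$$\boldsymbol Z\sim\alpha N(\boldsymbol 0,\varepsilon^2\boldsymbol I_p)+(1-\alpha)N(\boldsymbol 0,\boldsymbol I_p),\qquad f(t)=g(t/\varepsilon).$$

Let $\phi_k$ be the standard normal density on $\mathbb R^k$. The vector $\boldsymbol W=(Z_1,\dots,Z_k)$ has density

$$h(\boldsymbol w)=\alpha\varepsilon^{-k}\phi_k(\boldsymbol w/\varepsilon)+(1-\alpha)\phi_k(\boldsymbol w).$$

The posterior probability of the first mixture component is $\rho(\boldsymbol w)=\alpha\varepsilon^{-k}\phi_k(\boldsymbol w/\varepsilon)/h(\boldsymbol w)$. Thus $D_k(r)=\mathrm{var}(\xi_1+\xi_2)$, where

$$\xi_1=\rho(\boldsymbol W)\,U_rg(W_1/\varepsilon),\qquad \xi_2=\{1-\rho(\boldsymbol W)\}\,U_rf(W_1).$$

All frequencies of $f$ are at least $1/\varepsilon$. So $|\xi_2|\le C\exp\{-\delta/(2\varepsilon^2)\}$ for $0\le r\le1-\delta$, with $C$ depending only on $g$. Also $|E\xi_1|\le\alpha\sup|g|$. Both bounds are $o(\alpha\varepsilon^{-k/2})$. The substitution $\boldsymbol w=\varepsilon\boldsymbol y$ gives

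$$E\xi_1^2=\alpha^2\varepsilon^{-k}\int\frac{\phi_k(\boldsymbol y)^2\{U_rg(y_1)\}^2}{h(\varepsilon\boldsymbol y)}\,d\boldsymbol y .$$

Since $k<p$, we have $h(\varepsilon\boldsymbol y)\to\phi_k(\boldsymbol 0)$ as $\varepsilon\to0$. Moreover, $h(\varepsilon\boldsymbol y)\ge\phi_k(\boldsymbol y)/2$ and $|U_rg|\le\sup|g|$. By dominated convergence,

$$\frac{D_k(r)}{\alpha^2\varepsilon^{-k}}\longrightarrow\frac{\|\phi\|_2^{2(k-1)}}{\phi_k(\boldsymbol 0)}\,\|\phi\,U_rg\|_2^2$$

uniformly on $[\delta,1-\delta]$. For small $\varepsilon$, this gives (2) for all $k<p$, with factors $1\pm\delta/2$.

If $\mathrm{cov}\{f(Z_1),Z_1\}=0$, add a small multiple of $\tanh$ to $f$. This changes $D_k^{1/2}$ by no more than the supremum norm of the added function. So (2) holds with factors $1\pm3\delta/4$.

For general $\Psi$, replace $f$ by $y_0+tf$, where $y_0\in I$. By Taylor's theorem, the new $D_k(r)$ equals $\{1+o(1)\}t^2\Psi''(y_0)/2$ times the old one as $t\to0$, uniformly in $r$ and $k$. A small $t$ gives (2). □

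**Corollary 1** *Fix $\boldsymbol\Sigma$ and $\Psi$ as in Assumptions 1 and 2, and let $\eta>0$. There is a model satisfying both assumptions, with $\mathrm{cov}\{f(T),T\}\ne0$, in which with probability at least $1-\eta$,*

$$r_A>r_B\ \Longleftrightarrow\ \Delta_A<\Delta_B\qquad\text{for all distinct }A,B\text{ of equal size.}$$

*Consequently, if $A$ precedes $B$, the infimum of $P(\Delta_A\ge\Delta_B)$ over $\boldsymbol Z$ and $f$ is exactly $1-\pi_{AB}$.*

PROOF. The finitely many variables $r_A$ with $1\le|A|<p$ are almost surely distinct and lie in $(0,1)$. For small $\delta$, with probability at least $1-\eta$, they all lie in $[\delta,1-\delta]$ and any two differ by a factor larger than $(1+\delta)/(1-\delta)$. Now apply (2) and Theorem 1. □

Taking $I=(0,1)$, we can make $Y$ binary. Under squared error, $\Delta_i/\mathrm{var}(Y)$ is then the squared maximal correlation between $Y$ and the $i$th component. So Theorem 2 of Artemiou and Li (2013) does not extend to optimal transformations of both variables. The entropy loss shows that it does not extend to mutual information either.

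The explained variances in the example are small. For normal scale mixtures, the next proposition shows that a reversal by a large factor makes this unavoidable.

**Proposition 1** *Suppose Assumptions 1 and 2 hold with $\Psi(y)=y^2$ and $\mathrm{var}f(T)>0$. Suppose $\boldsymbol Z=S^{-1/2}\boldsymbol N$, where $S>0$ is independent of $\boldsymbol N\sim N(\boldsymbol 0,\boldsymbol I_p)$. Let $R_A^2=\Delta_A/\mathrm{var}f(T)$. Then $r_A\ge r_B>0$ implies $R_A^2\ge R_B^4$.*

PROOF. Condition on $\boldsymbol\beta$ and center $f$. Let $c_n(s)$ be the coefficients of $f(s^{-1/2}\,\cdot)$ in the orthonormal Hermite basis. The function $\gamma(r)=\sum_{n\ge0}r^nEc_n(S)^2$ is nondecreasing on $[0,1]$. With $T_A=\boldsymbol\theta_A^\top\boldsymbol Z_A/r_A$, we have

$$\Delta_B\le E[E\{f(T)|\boldsymbol Z_B,S\}^2]=\gamma(r_B^2)\le\gamma(r_A)=E\{f(T)f(T_A)\}\le\{\Delta_A\,\mathrm{var}f(T)\}^{1/2}.\qquad\square$$

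## 4 Predictors for which the arctangent formula survives

The spherical families that are defined consistently in all dimensions are the normal scale mixtures (Schoenberg, 1938). We now fix one such family and let the dimension grow.

**Assumption 3** *We have $\boldsymbol Z=S^{-1/2}\boldsymbol N$, where $S>0$ is independent of $\boldsymbol N\sim N(\boldsymbol 0,\boldsymbol I_p)$ and $E(1/S)=1$. The distribution of $S$ and the functions $f$ and $\Psi$ are fixed, while $p\to\infty$ and $\lambda_1/\mathrm{tr}\,\boldsymbol\Sigma\to0$.*

A function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^ng^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, this holds exactly when $g$ is the Laplace transform of a nonnegative measure on $[0,\infty)$ (Widder, 1941, Chapter IV). The relevant condition on the precision $S$ is the following.

**Condition (C)** *$S$ has a positive, infinitely differentiable density $q$ on $(0,\infty)$, and $-\{s^2q'(s)/q(s)\}''$ is completely monotone.*

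Under Assumption 3 all the $r_i$ are small with high probability, so we study $D=D_1$ near zero. Write $W=Z_1=S^{-1/2}N_1$. For a function $m$ on $(0,\infty)$ such that $m(s)$ and $sm'(s)$ are bounded, define

$$u_m=E\{m(S)|W\},\qquad b_m=E\{Sm'(S)(1-N_1^2)|W\},\qquad J_\Psi(m)=E\{\Psi'(u_m)\,b_m\}.$$

Let $\mathcal C$ be the class of smooth functions with compact support in $(0,\infty)$.

**Lemma 3** *(a) Let $m(s)=Ef(s^{-1/2}N)$ and $m_1(s)=E\{Nf(s^{-1/2}N)\}$. Then $sm'(s)$ is bounded, $D$ is even and twice continuously differentiable near 0, and*

$$D''(0)=E\big[\Psi''(u_m)\,E\{m_1(S)N_1|W\}^2\big]+2J_\Psi(m).\tag{3}$$

*(b) If $I=\mathbb R$ and $J_\Psi(m)<0$ for some $m\in\mathcal C$, then $D''(0)<0$ for some smooth bounded $f$ with $\mathrm{cov}\{f(W),W\}\ne0$.*

PROOF. (a) Put $f_s=f(s^{-1/2}\,\cdot)$. Differentiating the normal density gives $2sm'(s)=E\{(1-N^2)f_s(N)\}$, which is bounded. The conditional expectation in the definition of $D(r)$ is $E\{U_rf_S(N_1)|W\}$.

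For $|r|\le1/2$, differentiating the kernel of $U_r$ bounds the first two $r$-derivatives of $U_rf_s(y)$ by $C(1+y^2)$, uniformly in $s$. We may therefore differentiate twice under both expectations. At $r=0$, the two derivatives are $m_1(s)y$ and $2sm'(s)(1-y^2)$. This gives (3). Replacing $Z_1$ by $-Z_1$ shows that $D$ is even.

(b) Write $m(s)=M(y)$ with $y=e^{-1/s}$, so that $sm'(s)=-y(\log y)M'(y)$. Approximate $M$ in $C^1[0,1]$ by polynomials $\sum_na_ny^n$. The even link $f(t)=\sum_na_n\cos\{(2n)^{1/2}t\}$ satisfies

$$Ef(s^{-1/2}N)=\sum_na_ne^{-n/s},\qquad m_1=0.$$

Both $m$ and $sm'$ are approximated uniformly, so (3) is negative for one of these links. Adding $\epsilon\tanh$ to it makes the covariance nonzero and changes (3) by $O(\epsilon^2)$. □

The next two lemmas show that $J_\Psi\ge0$ is very restrictive. The first needs only squared error. Its proof adapts the familiar argument that a densely defined accretive operator is closable; see Kato (1966, Chapter V).

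**Lemma 4** *If $S$ is not constant and $E(u_mb_m)\ge0$ for all $m\in\mathcal C$, then $S$ has a positive real-analytic density on $(0,\infty)$.*

PROOF. Let $\mathcal H$ be the closure of $\{u_m:m\in\mathcal C\}$ in the space of square-integrable functions of $W$, and let $\Pi$ be the projection onto $\mathcal H$. Let $\Gamma$ be the closure of the subspace $\{(u_m,\Pi b_m):m\in\mathcal C\}$ in $\mathcal H\times\mathcal H$. Then $\langle u,b\rangle\ge0$ for every $(u,b)\in\Gamma$. If $(0,b)\in\Gamma$, then $\langle u_m,\Pi b_m+tb\rangle\ge0$ for all $m\in\mathcal C$ and all real $t$, which forces $b=0$.

Let $\mathcal A$ be the set of $a\in\mathcal H$ for which some $a^*\in\mathcal H$ satisfies

$$\langle a,b_m\rangle=\langle a^*,u_m\rangle\quad\text{for all }m\in\mathcal C.\tag{4}$$

The corresponding pairs $(-a^*,a)$ make up $\Gamma^\perp$. If $b\in\mathcal H$ is orthogonal to $\mathcal A$, then $(0,b)\in\Gamma^{\perp\perp}=\Gamma$, and so $b=0$. Hence $\mathcal A$ is dense in $\mathcal H$.

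Let $Q$ be the distribution of $S$, let $s_0\ge0$ be the infimum of its support, and let $\mathcal O=(s_0/2,\infty)$. For each $s_1>s_0$, the density of $W$ is at least a positive multiple of $e^{-s_1w^2/2}$. By the Cauchy–Schwarz inequality, the function

$$k_a(s)=Ea(s^{-1/2}N)$$

is therefore analytic on $\mathcal O$ for each $a\in\mathcal H$. For the same reason, for each $s\in\mathcal O$ the map

$$a\mapsto k_a'(s)=E\{a(s^{-1/2}N)(1-N^2)\}/(2s)$$

is a continuous linear functional on $\mathcal H$.

This functional is not zero. To see this, take $a=E(e^{-1/S}|W)$, which lies in $\mathcal H$ by bounded approximation. Its derivative with respect to $w^2/2$ is $-\mathrm{cov}(e^{-1/S},S|W=w)<0$. Thus $a(s^{-1/2}N)$ and $1-N^2$ are both strictly decreasing in $|N|$, and $k_a'(s)>0$.

Given $s\in\mathcal O$, we can therefore choose $a\in\mathcal A$ with $k_a'(s)\neq0$. Conditioning on $S$ turns (4) into

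$$\int2t^2k_a'(t)m'(t)\,Q(dt)=\int k_{a^*}(t)m(t)\,Q(dt).$$

So, near $s$, the signed measure $\zeta=2t^2k_a'Q$ satisfies $\zeta'=\psi\zeta$ in the sense of distributions, where $\psi=-k_{a^*}/(2t^2k_a')$ is analytic. Such a $\zeta$ is a constant multiple of $\exp(\int\psi)$.

It follows that near each point of $\mathcal O$, either $Q$ vanishes or it has a positive analytic density. Since $\mathcal O$ is connected and $Q(\mathcal O)=1$, the second alternative holds throughout. In particular, $s_0=0$. □

Suppose now that $S$ has a positive smooth density $q$, and put

$$\tilde q(s)=\{s/(2\pi)\}^{1/2}q(s),\qquad \kappa(s)=-s\tilde q'(s)/\tilde q(s),\qquad \Omega(s)=s\kappa(s).$$

Then $\Omega''=-(s^2q'/q)''$. We regard $u_m$, $b_m$ and the density $h$ of $W$ as functions of $x=w^2/2>0$. Thus $h(x)=\int e^{-sx}\tilde q(s)\,ds$, and the conditional density of $S$ is $e^{-sx}\tilde q(s)/h(x)$.

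The idea of the next proof, that a maximum principle forces an integral representation, goes back to Courrège (1965).

**Lemma 5** *If $S$ is not constant, and $J_\Psi(m)\ge0$ for all $m\in\mathcal C$ and all smooth $\Psi$ on $\mathbb R$ with $\Psi''>0$, then (C) holds.*

PROOF. Lemma 4 supplies a positive smooth density. Letting $\Psi'(u)$ converge boundedly to $-1(u<0)$ gives

$$E\{b_m1(u_m<0)\}\le0\quad\text{for all }m\in\mathcal C.\tag{5}$$

For $\mu\in\mathcal C$ and $m=\mu/\tilde q$, the definitions and an integration by parts give

$$h(x)u_m(x)=\int\mu(s)e^{-sx}ds,\qquad h(x)b_m(x)=-\int\mu(s)e^{-sx}M_x(s)\,ds,$$

where

$$M_x(s)=\frac{\{s(1-2sx)e^{-sx}\tilde q(s)\}'}{e^{-sx}\tilde q(s)}=1-5xs+2x^2s^2+2x\Omega(s)-\kappa(s).$$

Fix an integer $n\ge0$, numbers $0<\eta<x_0$, and a nonzero $\chi\in\mathcal C$ with $\chi\ge0$. Write $\partial=d/ds$ and take

$$\mu=\partial^n\{(\partial-x_0)^2-\eta^2\}\chi .$$

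Then $h(x)u_m(x)=x^n\{(x-x_0)^2-\eta^2\}\int\chi e^{-sx}ds$, which is negative exactly when $|x-x_0|<\eta$. By (5), $b_m(x)\le0$ at some point of that interval. Letting $\eta\to0$ and integrating by parts, we obtain

$$0\le\int\chi\,(-\partial)^n(\partial+x_0)^2(e^{-sx_0}M_{x_0})\,ds=\int\chi\,(-\partial)^n(e^{-sx_0}M_{x_0}'')\,ds .$$

Hence $e^{-sx}M_x''(s)$ is completely monotone for every $x>0$, where

$$M_x''=4x^2+2x\Omega''-\kappa''.$$

Letting $x\to0$ shows that $-\kappa''$ is completely monotone as well.

By Bernstein's theorem, $M_x''$ is the Laplace transform of a measure $\nu_x\ge0$ on $[-x,\infty)$, and $-\kappa''$ is that of a measure $\nu_0\ge0$ on $[0,\infty)$. So $\Omega''$ is the Laplace transform of

$$\nu=(\nu_x-\nu_0-4x^2\delta_0)/(2x),$$

where $\delta_0$ is the unit mass at zero. By uniqueness of Laplace transforms, $\nu$ does not depend on $x$. Taking $x$ small shows that $\nu$ is carried by $[0,\infty)$. Taking $x$ large shows that $\nu\ge0$ on $(0,\infty)$.

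Finally, $\Omega''(s)\to\nu(\{0\})$ as $s\to\infty$. If this limit were negative, $\tilde q'/\tilde q=-\Omega/s^2$ would have a positive limit, and $q$ would not be integrable. Thus $\nu\ge0$, which gives (C). □

The converse holds with strict inequality.

**Lemma 6** *If (C) and Assumption 2 hold, and $f$ is not almost everywhere constant, then $D''(0)>0$.*

PROOF. *Step 1: a representation of $\kappa'$.* Write $\Omega''(s)=\int e^{-sz}\nu(dz)$ with $\nu\ge0$. Since $\Omega$ is convex, $\Omega(0+)$ exists in $(-\infty,\infty]$. If it were positive, $\tilde q$ would grow at least like $e^{c/s}$ at zero for some $c>0$, and $q$ would not be integrable. So $\Omega(0+)=-c_0\le0$. Convexity then gives $s\Omega'(s)\to0$ as $s\to0$, and hence

$$s^2\kappa'(s)=s\Omega'(s)-\Omega(s)=c_0+\int_0^st\,\Omega''(t)\,dt .$$

For $z>0$ we have $s^{-2}\int_0^ste^{-tz}dt=z^{-2}\int_0^zye^{-sy}dy$. With $c_1=\nu(\{0\})/2$, it follows that

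$$\kappa'(s)=c_1+\int_0^\infty ye^{-sy}K(y)\,dy,\qquad K(y)=c_0+\int_{(y,\infty)}z^{-2}\nu(dz).\tag{6}$$

The function $K$ is nonnegative and nonincreasing, and $y^2K(y)\le2\int_0^ytK(t)\,dt\to0$ as $y\to0$.

*Step 2: a covariance identity.* Let $E_x$ and $\mathrm{cov}_x$ refer to the conditional distribution of $S$ given $W^2/2=x>0$. By (6), $\kappa$ is nondecreasing and grows at most linearly. If $\kappa<0$ on $(0,s_1)$, then $\int_0^{s_1}|\kappa|\tilde q=\int_0^{s_1}s\tilde q'\le s_1\tilde q(s_1)$. Therefore $E_x|\kappa(S)|<\infty$.

It follows that $se^{-sx}\tilde q$ has the integrable derivative $(1-sx-\kappa)e^{-sx}\tilde q$. Its limits at $0$ and $\infty$ exist, and they are zero because $e^{-sx}\tilde q$ is integrable. For bounded, locally Lipschitz $g$ with $sg'$ bounded, integration by parts now gives the Stein-type identity

$$E_x\{Sg'(S)\}=\mathrm{cov}_x\{g(S),\,xS+\kappa(S)\}.\tag{7}$$

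Let $S'$ be a conditionally independent copy of $S$. Apply (7) to truncations of $\log s$, and write the covariance as half the expected product of differences. By (6) and monotone convergence,

$$\tfrac12E_x\Big[\,|\log S-\log S'|\,\Big\{(x+c_1)|S-S'|+\int_0^\infty K(y)|e^{-yS}-e^{-yS'}|\,dy\Big\}\Big]\le1.\tag{8}$$

Let $m$ be as in Lemma 3(a). Put $u=u_m$ and $v(x)=-E_x\{Sm'(S)\}$. Direct calculation gives

$$\mathrm{cov}_x\{m(S),S\}=-u'(x),\qquad \mathrm{cov}_x\{m(S),e^{-yS}\}=\frac{h(x+y)}{h(x)}\{u(x+y)-u(x)\}.$$

Since $|m(s)-m(s')|\le C|\log s-\log s'|$, inequality (8) implies

$$x|u'(x)|\le C,\qquad\int_x^\infty K(z-x)h(z)|u(z)-u(x)|\,dz\le Ch(x).\tag{9}$$

It also justifies substituting (6) into (7), which gives

$$h(x)v(x)=(x+c_1)h(x)u'(x)+\int_x^\infty K(z-x)h(z)\{u(z)-u(x)\}\,dz.\tag{10}$$

*Step 3: positivity.* As functions of $w$, we have $hb_m=-d(whv)/dw$. The function $v$ is bounded, and $wh\to0$ at $0$ and $\infty$ by dominated convergence. Integrating by parts,

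$$J_\Psi(m)=2\int_0^\infty(2x)^{1/2}\,\Psi''\{u(x)\}\,u'(x)h(x)v(x)\,dx .$$

Insert (10). The resulting integrals converge absolutely, by (9) and $\int x^{-1/2}h(x)\,dx<\infty$. Define

$$B_z(x)=\Psi\{u(z)\}-\Psi\{u(x)\}-\Psi'\{u(x)\}\{u(z)-u(x)\}\ge0,$$

and let $\omega_z(x)=(2x)^{1/2}K(z-x)$ for $0<x<z$. Since $B_z'(x)=-\Psi''\{u(x)\}u'(x)\{u(z)-u(x)\}$, Fubini's theorem gives

$$\tfrac12J_\Psi(m)=\int_0^\infty(2x)^{1/2}(x+c_1)\Psi''(u)(u')^2h\,dx+\int_0^\infty h(z)\Big\{-\int_0^z\omega_zB_z'\,dx\Big\}dz.\tag{11}$$

The function $\omega_z$ is nonnegative and nondecreasing. So, for $0<a<b<z$,

$$-\int_a^b\omega_zB_z'\,dx=\omega_z(a)B_z(a)-\omega_z(b)B_z(b)+\int_a^bB_z\,d\omega_z\ \ge\ -\omega_z(b)B_z(b).$$

The last expression tends to zero as $b\uparrow z$, because $B_z(b)=O\{(z-b)^2\}$ and $y^2K(y)\to0$. Thus the second term of (11) is nonnegative. Hence $J_\Psi(m)\ge0$, with equality only if $u$ is constant.

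By (3), $D''(0)\ge0$. Equality would require both that $u$ be constant and that

$$E\{m_1(S)N_1|W\}=W\,E\{S^{1/2}m_1(S)|W\}=0.$$

Since $q>0$, uniqueness of Laplace transforms would make $m$ constant and $m_1$ zero. A second application of uniqueness would make the even part of $f$ constant and its odd part zero, almost everywhere. This case was excluded. □

We can now prove the main result of this section.

**Theorem 3** *Consider models satisfying Assumptions 1, 2 and 3.*

1. *Suppose $S$ is constant or satisfies (C). Let $\Psi$ be any loss and $f$ any link that is not almost everywhere constant. Then, with probability tending to one, $\Delta_1,\dots,\Delta_p$ are in the same order as $r_1,\dots,r_p$. Uniformly in $i<j$,*
$$P(\Delta_i>\Delta_j)=(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}]+o(1).$$

2. *Suppose $S$ is not constant and does not satisfy (C). Then there are a loss $\Psi$ and a smooth bounded link $f$, with $\mathrm{cov}\{f(T),T\}\neq0$, such that with probability tending to one, $\Delta_1,\dots,\Delta_p$ are in the order opposite to that of $r_1,\dots,r_p$. Uniformly in $i<j$,*
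$$P(\Delta_i>\Delta_j)=(2/\pi)\arctan[(\lambda_j/\lambda_i)^{1/2}]+o(1).$$
*If, in addition, $S$ does not have a positive real-analytic density on $(0,\infty)$, the loss can be taken to be squared error.*

PROOF. Let $\ell_i=\lambda_i/\mathrm{tr}\,\boldsymbol\Sigma$. We may write $r_i^2=\ell_iG_i^2/\sum_l\ell_lG_l^2$. The denominator has mean 1 and variance at most $2\ell_1$. Also $E(\max_i\ell_iG_i^2)^2\le3\sum_i\ell_i^2\le3\ell_1$. Hence $\max_ir_i\to0$ in probability. Since $\Delta_i=D(r_i)$ and $D$ does not depend on $p$, it suffices to show that $D$ is strictly monotone, in the required direction, on some interval $[0,r_0]$.

In part 1, this follows from Lemma 1 when $S$ is constant. Otherwise it follows from Lemma 3(a) and Lemma 6.

In part 2, Lemma 5 gives $\Psi$ and $m\in\mathcal C$ with $J_\Psi(m)<0$. Under the additional hypothesis, Lemma 4 allows $\Psi(y)=y^2$. Lemma 3 then gives a link with $D'(0)=0$ and $D''(0)<0$. □

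Condition (C) is easy to check, and it is unaffected by rescaling $S$. In the following table the parameters are restricted so that $E(1/S)<\infty$.

| Density of $S$, up to a constant | $-(s^2q'/q)''$ | Condition (C) |
|---|---|---|
| $s^{a-1}\exp(-bs-c/s)$ | $2b$ | holds |
| $s^{-1}\exp\{-(\log s-\mu)^2/(2\sigma^2)\}$ | $1/(\sigma^2s)$ | holds |
| $s^{a-1}(s+c)^{-b}$ | $2bc^2/(s+c)^3$ | holds |
| $s^{a-1}\exp(-bs^\gamma)$, $b>0$, $\gamma\ne0$ | $b\gamma^2(\gamma+1)s^{\gamma-1}$ | holds if and only if $-1\le\gamma\le1$ |

The first row gives the symmetric generalized hyperbolic predictors, including the Student $t$ and Laplace distributions.

In the other direction, suppose $S$ is not constant and has an atom, or is bounded above, or is bounded away from zero. Then Theorem 3 gives a reversal under squared error. This covers every scale-contaminated normal distribution, however slight the contamination.

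## 5 Discussion

Under a nonnormal scale mixture, a principal component carries two kinds of information about the index. It is correlated with the index, and its magnitude reveals something about their common scale. Correlation registers only the first kind. Nonlinear regression uses both, and the term $J_\Psi$ in (3) measures their interaction. Condition (C) is exactly what prevents them from cancelling to second order. The differences between the $\Delta_i$ in Theorem 3 are small, but when $D''(0)\ne0$ they have the same order, $r_i^2-r_j^2$, as the differences between the squared correlations in (1).

Ellipticity is therefore enough to favor the leading components in a linear fit, but not in a nonlinear one. The guarantee that remains is the lower bound of Theorem 1, and Corollary 1 shows that it cannot be raised. Our reversing links are chosen to suit the predictor's scale distribution, and we do not claim that they are typical of applications.

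Two questions are left open. First, for squared error alone, Theorem 3 does not decide the case of a positive analytic density that violates (C). Second, we have shown only that (C) makes $D$ increasing near zero. If it makes $D$ increasing on all of $[0,1]$, then part 1 of Theorem 3 holds exactly in every dimension.
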